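# The price of irrelevant instruments for the demeaned Bierens maximum statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lee, Seo and Song add an $\ell_1$ penalty to Bierens' maximum statistic to limit the damage done by irrelevant instruments. We bound what this can achieve for the demeaned statistic, which they use when an intercept is estimated. We work in the limit experiment of a homoskedastic linear model with a fixed number of relevant instruments and $q$ independent, bounded noise instruments. Once the penalty exceeds a constant free of $q$, the statistic equals the square root of the Anderson–Rubin statistic with probability exponentially close to one, for local alternatives of size up to $\sqrt q/8$. On a cubic search set, no penalty gives nontrivial power below size $q^{1/8}$, or below $q^{1/4}$ if the first stage is uncorrelated with the instruments, up to logarithms. Other tests need only size $\sqrt{\log q}$. For penalties of at least $1/\log q$, the same bounds hold on a wider class of search sets. In that class, an example with binary noise instruments attains both exponents.

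**Keywords:** conditional moment restrictions, irrelevant instruments, penalization, Anderson–Rubin test, local power, Gaussian convexity.

## 1 Introduction

A leading example of a conditional moment restriction is the linear model

$$Y_i=\theta_{2,0}+\theta_{1,0}X_i+U_i,\qquad \mathbb E[U_i\mid W_i]=0, \tag{1}$$

with instruments $W_i\in\mathbb R^p$. To test a value of $\theta_{1,0}$, Chen, Lee, Seo and Song (2025), henceforth CLSS, follow Bierens (1990) in forming a $t$-statistic from the instrument $\exp(W_i'\gamma)$. They subtract $\lambda\|\gamma\|_1$, maximize over $\gamma$ in a search set $\Gamma$, and calibrate $\lambda$ to maximize local power. The penalty is intended to remove irrelevant instruments. When the intercept is estimated, as in their main application, they demean the exponential weights.

We ask how much power any choice of $\lambda$ can deliver for this demeaned statistic. Suppose that $k$ instruments are relevant, that $q$ are independent noise, and that the errors are homoskedastic. Let the hypothesized value be $\theta_{1,0}+B/\sqrt n$. As in CLSS, $n$ tends to infinity with $p$ fixed, and we study how the limiting power depends on $q$. There are three findings.

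First, the penalty leads to the Anderson–Rubin (AR) test on all $p$ instruments. As $\gamma$ approaches zero the penalty vanishes, while the demeaned and studentized weight can approach any standardized linear combination of the instruments. Theorem 1 shows that this limit dominates as soon as $\lambda$ exceeds a constant that does not grow with $q$.

Second, tuning cannot avoid a polynomial loss. For $\Gamma=[-a,a]^p$, Theorem 4 shows that the limiting power $\mathcal R$ at level $\alpha$ satisfies

$$\sup_{\lambda\ge0}\mathcal R(\lambda,B)\le\alpha+C(\log q)^C\,|B|\,q^{-\kappa}.$$

Here $\kappa=1/8$ if $X_i$ is correlated with some instrument, and $\kappa=1/4$ otherwise. By comparison, a search over $k$-sparse vectors detects $|B|$ of order $\sqrt{\log q}$.

Third, for $\lambda\ge1/\log q$ the same bound holds whenever the noise coefficients range over a compact neighborhood of zero inside the cube. In that class both exponents are exact. Theorem 5 attains them with binary noise instruments and a search set built from an error-correcting code. We do not prove that they are attained on the cube itself.

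**Closely related literature.** CLSS give a sufficient condition for a gain from penalization and illustrate the gain numerically. Lin and Song (2026) extend the procedure to quantile restrictions. Both work with fixed $p$, and we know of no earlier bound on how the power of the demeaned test, uniformly in $\lambda$, deteriorates with $p$.

Expanding a weight function around a degenerate parameter value is a familiar device (Luukkonen, Saikkonen and Teräsvirta, 1988; Cho, Ishida and White, 2011), and Lemma 1 is of this kind. Zhu, Zhang, Yao and Shao (2020) show that distance covariance sees only linear dependence in high dimension. Tan and Zhu (2022) study the failure of the integrated conditional moment test with many covariates. Those statistics are quadratic forms. Ours is a nonconvex maximum, and we bound its power without finding its null distribution. The benchmark rates $p^{1/4}$ for the AR test and $\sqrt{\log p}$ for sparse maximum tests are known (Andrews and Stock, 2007; Belloni, Chen, Chernozhukov and Hansen, 2012).

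Our proofs rest on the inequalities of Ehrhard (1983) and Royen (2014). Ehrhard's inequality is used to study deviations of Gaussian maxima by Paouris and Valettas (2018), Valettas (2019) and Y. Chen (2026). Lemma 5 is in the spirit of the perturbation method of Chatterjee (2019).

Section 2 defines the statistic and the limit experiment. Section 3 relates it to the AR test. Section 4 gives the power bounds and the example, and Section 5 concludes. Proofs are collected in Section 6.

## 2 Test Statistic

For a hypothesized value $\theta_1$, let

$$\widehat U_i=Y_i-\bar Y-\theta_1(X_i-\bar X),\qquad \overline W_{ni}(\gamma)=e^{W_i'\gamma}-\frac1n\sum_{j=1}^n e^{W_j'\gamma}.$$

The statistic in Sections 6–8 of CLSS is

$$\widehat T_n(\lambda)=\sup_{\gamma\in\Gamma}\big\{\widehat Q_n(\gamma)-\lambda\|\gamma\|_1\big\},\qquad \widehat Q_n(\gamma)=\frac{|\sum_i\widehat U_i\overline W_{ni}(\gamma)|}{\{\sum_i\widehat U_i^2\overline W_{ni}(\gamma)^2\}^{1/2}},$$

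with $0/0=0$. We formalize the pure-noise design with which CLSS motivate the penalty. Write $W=(Z,F)\in\mathbb R^k\times\mathbb R^q$ and $\gamma=(t,y)$, where $p=k+q$ and $q\ge3$.

**Assumption 1.**

(i) The data are i.i.d. and satisfy (1), with $\mathbb E[U^2\mid W]=1$ and $\mathbb EX^2<\infty$.

(ii) $Z$ and $F$ are independent, and $\mathbb E[X\mid W]-\mathbb EX=f(Z)$ with $\mathbb Ef(Z)^2=1$.

(iii) Each coordinate of $W$ is bounded by $K$ in absolute value, the eigenvalues of $\mathrm{Var}(Z)$ are at least $1/K$, and $\mathrm{Var}(F)$ is nonsingular.

(iv) $\Gamma=\Gamma_1\times\Gamma_2$, where $\Gamma_1=[-a,a]^k$ and $\Gamma_2\subset[-a,a]^q$ is compact with zero in its interior.

**Assumption 2.** The coordinates of $F$ are independent, each with variance at least $1/K$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm for functions of $W$, and let $|\cdot|$ be the Euclidean norm. Let $\xi$ be the centered Gaussian process with $\mathbb E\,\xi(g_1)\xi(g_2)=\langle g_1,g_2\rangle$. For $\gamma\ne0$, let $\chi_\gamma$ be $e^{W'\gamma}$ standardized to mean zero and variance one.

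At $\theta_1=\theta_{1,0}+B/\sqrt n$, the limit experiment of CLSS (Section 6.1) is

$$T(\lambda,B)=\sup_{\gamma\in\Gamma\setminus\{0\}}\{Q(\gamma)-\lambda\|\gamma\|_1\},\qquad Q(\gamma)=|\xi(\chi_\gamma)+B\langle f,\chi_\gamma\rangle|.$$

Fix $\alpha\in(0,1/2]$ and let $c_\alpha=c_\alpha(\lambda)$ be the $(1-\alpha)$-quantile of $T(\lambda,0)$. The calibration of CLSS targets the power function

$$\mathcal R(\lambda,B)=\Pr\{T(\lambda,B)>c_\alpha(\lambda)\}.$$

With our normalization, $B^2$ is the noncentrality of the infeasible test that uses the optimal instrument $f(Z)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(k,K,a)$ and may change from line to line.

## 3 Reduction to the Anderson–Rubin Test

The heteroskedasticity-robust AR statistic is $AR_n=\widehat m'\widehat\Omega^{-1}\widehat m$, where

$$\widehat m=\sum_i\widehat U_i(W_i-\bar W),\qquad \widehat\Omega=\sum_i\widehat U_i^2(W_i-\bar W)(W_i-\bar W)'.$$

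**Lemma 1.** *Suppose that $\Gamma$ is a compact neighborhood of zero and $\widehat\Omega$ is nonsingular. Then $\widehat T_n(\lambda)\ge\sqrt{AR_n}$ for every $\lambda\ge0$, with equality for all large $\lambda$. If $\widehat T_n(\lambda_1)=\widehat T_n(\lambda_2)$ for some $\lambda_1<\lambda_2$, then $\widehat T_n(\lambda)=\sqrt{AR_n}$ for all $\lambda\ge\lambda_1$.*

Table 1 of CLSS reports the same value, 1.807, at $\lambda=0.2$ and at $\lambda=0.3$. The latter is the penalty they select when optimizing over the whole cube. If this tie is exact, Lemma 1 identifies the reported value as $\sqrt{AR_n}$ for their four transformed instruments. We have not recomputed it from the data.

The penalty needed for equality does not grow with the dimension. Let

$$\widetilde W=(\widetilde Z,\widetilde F)=\mathrm{Var}(W)^{-1/2}(W-\mathbb EW),\qquad \zeta_B=\xi(\widetilde W)+B\langle f,\widetilde W\rangle\in\mathbb R^p.$$

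Then $|\zeta_B|^2$ is the limit of $AR_n$.

**Theorem 1.** *Under Assumptions 1 and 2, there is $\lambda_0=\lambda_0(k,K,a)$ such that, for $|B|\le\sqrt p/8$,*

$$\Pr\{T(\lambda,B)=|\zeta_B|\text{ for all }\lambda\ge\lambda_0\}\ge1-Ce^{-cp}.$$

The critical value $c_\alpha$ is never below that of $|\zeta_0|$. Hence, for $\lambda\ge\lambda_0$, nontrivial power requires $|B|$ of order at least $p^{1/4}$. If $\mathrm{cov}(X,Z)=0$, power is at most $\alpha+Ce^{-cp}$ for all $|B|\le\sqrt p/8$.

## 4 Local Power and the Choice of $\lambda$

### 4.1 Bounds for Every Penalty

Write $\underline\lambda=\min(\lambda,1)$. We begin with a first stage that linear instruments cannot detect. This is the case in which conditional moments matter most. The noise instruments may be arbitrarily dependent on one another.

**Theorem 2.** *Under Assumption 1, if $\mathrm{cov}(X,Z)=0$, then for every $\lambda>0$ and every $B$,*

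$$\mathcal R(\lambda,B)\le\alpha+C\underline\lambda^{-k-1/2}\,|B|\,q^{-1/4}.$$

For a general first stage, we use independence of the noise instruments.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\lambda>0$ and every $B$,*

$$\mathcal R(\lambda,B)\le\alpha+C\underline\lambda^{-k-1}(\log q)^2\,|B|\,q^{-1/8}.$$

On the cube, a separate argument covers small penalties, including $\lambda=0$. Set $\kappa=1/8$ if $\mathrm{cov}(X,Z)\neq0$, and $\kappa=1/4$ otherwise.

**Theorem 4.** *Under Assumptions 1 and 2, if $\Gamma=[-a,a]^p$, then for every $B$,*

$$\sup_{\lambda\ge0}\mathcal R(\lambda,B)\le\alpha+C(\log q)^C\,|B|\,q^{-\kappa}.$$

In particular, this bounds the value of the max-min calibration problem of CLSS for any set of candidate penalties.

The loss is specific to the statistic. Under the same assumptions, consider maximizing $Q(\gamma)$ over those $\gamma\in[-a,a]^p$ with at most $k$ nonzero coordinates. By Lemma 2 below, the null supremum over each support has mean at most $C$. Concentration and a union bound give a critical value of order $\sqrt{\log q}$. By Bierens (1990), $\langle f,\chi_{(t,0)}\rangle\ne0$ for almost every $t$. So, for fixed $f$ and a fixed law of $Z$, this test has power tending to one whenever $|B|/\sqrt{\log q}\to\infty$.

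### 4.2 Attaining the Exponents

The following heuristic explains the two exponents. Let $h$ be the ratio of the mean of $e^{F'y}$ to its $L^2$ norm, at a maximizer under the null. Moving the relevant coefficient from $0$ to $t$ costs $\lambda|t|$ through the penalty and about $\sqrt q\,h^2|t|^2$ through studentization.

If $\mathrm{cov}(X,Z)=0$, the move gains $|B|h|t|^2$. Detection then requires $|B|\gtrsim\max(\sqrt q\,h,1/h)$. Otherwise the move gains $|B|h|t|$, and the net gain is $B^2/\sqrt q$ once $|B|h>\lambda$. This has to exceed the null fluctuations, which are of order $h^2$. Detection then requires $|B|\gtrsim\max(q^{1/4}h,1/h)$.

In both cases the best value is $h=q^{-\kappa}$. The next theorem realizes it.

**Theorem 5.** *Fix $\alpha$, $a$, $f$ and the law of $Z$ as in Assumption 1. Let $F$ be uniform on $\{-1,1\}^q$ and let $\lambda=1/\log q$. There are sets $\Gamma_2$ satisfying Assumption 1(iv) such that, as $q\to\infty$,*

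$$\mathcal R(\lambda,B)\to1\quad\text{whenever}\quad |B|/(q^\kappa\log q)\to\infty.$$

Thus neither the exponent $1/4$ in Theorem 2 nor the exponent $1/8$ in Theorem 3 can be increased. The set $\Gamma_2$ uses knowledge of which instruments are noise. It serves to establish sharpness and is not a practical proposal.

## 5 Conclusions

In the pure-noise design, the $\ell_1$ penalty does not protect the demeaned Bierens test from irrelevant instruments. A penalty above a dimension-free constant reproduces the AR test. On the cube, every penalty leaves a polynomial loss where a logarithmic one is achievable. The source of the loss is the neighborhood of $\gamma=0$, which keeps the critical value above $\sqrt q/2$ at no cost in penalty.

Our bounds do not cover the statistic without demeaning. Nor do they cover the grid with spacing $0.5$ in the simulations of CLSS, which omits that neighborhood. Grid search and continuous optimization may therefore behave differently when $q$ is large. It remains open whether some penalty attains $q^\kappa$ on the full cube, and what happens when $q$ grows with $n$.

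## 6 Proofs

### 6.1 Preliminaries

For a given design, the weights are Lipschitz in polar coordinates. Our processes therefore have bounded continuous versions, and suprema may be taken over countable sets.

We use the following published results. Let $(g_j)$ be a countable family in $L^2$, let $(m_j)$ be constants, and suppose that $V=\sup_j\{\xi(g_j)+m_j\}$ is finite. For (G3)–(G6), see Ledoux and Talagrand (1991) and Adler and Taylor (2007).

- **(G1)** Ehrhard (1983). The function $\Phi^{-1}(\Pr\{l_j\le\xi(g_j)\le u_j\text{ for all }j\})$ is concave in $(l_j,u_j)_j$. Hence the probability is also log-concave. One-sided constraints are allowed.
- **(G2)** Royen (2014). Call $\{|\xi(g_j)|\le u_j\text{ for all }j\}$ a *symmetric event*. Symmetric events satisfy $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.
- **(G3)** Concentration. If $\|g_j\|\le\sigma$ for all $j$, then $\Pr\{\pm(V-\mathbb EV)>x\}\le e^{-x^2/2\sigma^2}$. In particular, $\Pr\{V\le u\}\ge1/2$ implies $\mathbb EV\le u+2\sigma$.
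- **(G4)** Sudakov–Fernique. With $(m_j)$ fixed, $\mathbb EV$ does not increase if all distances $\|g_i-g_j\|$ weakly decrease. In particular, if $x\mapsto g_x$ is $C$-Lipschitz on a subset of $\mathbb R^d$ of diameter $\varrho$, then $\mathbb E\sup_x\xi(g_x)\le C\varrho\sqrt d$.
- **(G5)** Dudley. Let $G$ be a process on such a set, with centered sub-Gaussian increments of parameter $C\min(|x-x^\circ|,1)$. For $0<\delta\le1$, the expected supremum of $|G_x-G_{x^\circ}|$ over pairs with $\min(|x-x^\circ|,1)\le\delta$ is at most $C\delta\sqrt{d\log(2+\varrho/\delta)}$.
- **(G6)** Sudakov. If $g_1,\dots,g_J$ are $\delta$-separated, then $\mathbb E\max_j\xi(g_j)\ge c\delta\sqrt{\log J}$.
- **(G7)** Nazarov (see Chernozhukov, Chetverikov and Kato, 2017). For $J$ unit vectors $g_j$, $\Pr\{x<V\le x+\delta\}\le\delta(\sqrt{2\log J}+2)$.

**Three elementary bounds.** Letting $\gamma\to0$ along rays gives $T(\lambda,B)\ge|\zeta_B|$. A $\chi^2_q$ variable has median at least $q/4$, so

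$$c_\alpha\ge\sqrt q/2. \tag{2}$$

The alternative only shifts $\xi(f)$ by $B$. The total variation distance between $N(0,1)$ and $N(B,1)$ therefore gives

$$\mathcal R(\lambda,B)\le\alpha+|B|. \tag{3}$$

Finally, $1-\mathcal R(\lambda,B)$ is even in $B$ and log-concave by (G1). Interpolating between $0$ and $B^*>0$ shows that, for $L\ge1$,

$$1-\mathcal R(\lambda,B^*)\ge e^{-L}\quad\Longrightarrow\quad\mathcal R(\lambda,B)\le\alpha+L|B|/B^*\ \text{ for all }B. \tag{4}$$

**Expansion near zero.** Let $\Pi$ be the projection onto the orthogonal complement of the affine functions of $W$. Put $R=\max(1,a\sqrt k)$.

**Lemma 2.** *Let Assumption 1 hold and fix a set of $d$ coordinates. Suppose that they all belong to $Z$, or that Assumption 2 holds. For $\gamma$ supported on this set with $0<|\gamma|\le R$,*

$$\|\Pi\chi_\gamma\|\le C|\gamma|,\qquad \mathbb E\sup_\gamma\frac{|\xi(\Pi\chi_\gamma)|}{|\gamma|}\le C\sqrt d.$$

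*Proof.* Centering $W$ does not change $\chi_\gamma$, so assume $\mathbb EW=0$. Write $\gamma=rv$ with $|v|=1$. By Hoeffding's inequality, $W'v$ is sub-Gaussian with parameter $C$. Its variance is at least $1/K$. Taylor's formula gives

$$e^{rW'v}=1+rW'v+r^2H(r,v),\qquad H(r,v)=\int_0^1(1-x)(W'v)^2e^{xrW'v}\,dx.$$

By Hölder's inequality, $H$ is bounded by $C$ and $C$-Lipschitz in $L^2$ on $[0,R]\times\{|v|\le1\}$. By (G4), $\mathbb E\sup|\xi(\Pi H)|\le C\sqrt d$.

Since $\Pi\chi_\gamma=r^2\Pi H/\mathrm{sd}(e^{rW'v})$, it remains to show that this standard deviation is at least $cr$. Let $V_1,V_2$ be independent copies of $rW'v$. The mean value theorem and the Cauchy–Schwarz inequality give

$$2\,\mathrm{Var}(e^{V_1})\ge\mathbb E\big[(V_1-V_2)^2e^{-2|V_1|-2|V_2|}\big]\ge\frac{\{\mathbb E(V_1-V_2)^2\}^2}{\mathbb E[(V_1-V_2)^2e^{2|V_1|+2|V_2|}]}\ge cr^2.\qquad\square$$

**Separating signal from noise.** Define

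$$\phi_t=\frac{e^{Z't}}{\|e^{Z't}\|},\qquad\psi_y=\frac{e^{F'y}}{\|e^{F'y}\|},\qquad h(y)=\mathbb E\psi_y,\qquad\bar\phi_t=\chi_{(t,0)},\qquad\bar\psi_y=\chi_{(0,y)}.$$

The centered product $\phi_t\psi_y-h\,\mathbb E\phi_t$ is the orthogonal sum of $\phi_t(\psi_y-h)$ and $h(\phi_t-\mathbb E\phi_t)$. Therefore

$$\chi_\gamma=\cos\omega\;\phi_t\bar\psi_y+\sin\omega\;\bar\phi_t,\qquad\tan\omega=\frac{h(y)\,\mathrm{sd}(\phi_t)}{\sqrt{1-h(y)^2}}. \tag{5}$$

Here $c|t|\le\mathrm{sd}(\phi_t)\le C|t|$, by the proof of Lemma 2. Put

$$N(t,y)=|\xi(\phi_t\bar\psi_y)|,\qquad D(t)=|\xi(\bar\phi_t)+B\langle f,\bar\phi_t\rangle|.$$

When $t=0$, set $\omega=0$ and $D=0$. When $y=0$, set $\omega=\pi/2$ and $N=0$. Since $f$ is orthogonal to $\phi_t\bar\psi_y$, we have $Q\le N\cos\omega+D\sin\omega\le\sqrt{N^2+D^2}$. Hence

$$Q\le N+D\sin\omega,\qquad\text{and}\qquad Q\le u+\frac{D^2}{2u}\ \text{ whenever }u>0\text{ and }N\le u. \tag{6}$$

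For nonempty $A\subset\Gamma_2\setminus\{0\}$, let $S_A(t)=\sup_{y\in A}\{N(t,y)-\lambda\|y\|_1\}$. Note that $S_A(0)\le T(\lambda,0)$.

**Lemma 3.** *Let Assumption 1 hold.*

*(i) The law of $S_A(t)$ does not depend on $t$, and $S_A(t)-S_A(t^\circ)$ is sub-Gaussian with parameter $C|t-t^\circ|$. The same is true if $N(t,y)$ is replaced by $\xi(\phi_t\bar\psi_y)$ or by its negative.*

*(ii) If $\Pr\{S_A(0)\le u\}\ge1/4$, then for all $\tau,\delta>0$,*

$$\Pr\{S_A(t)\le u+\delta\text{ for all }t\in\Gamma_1\text{ with }|t|\le\tau\}\ge\exp\{-C(1+\tau/\delta)^k\}.$$

*Proof.* (i) By approximation we may take $A$ finite. We use the Maurey–Pisier rotation argument (Pisier, 1986). Let $(b_i)$ be an orthonormal basis for the span of $\{\bar\psi_y:y\in A\}$. Let $\phi(s)$, $0\le s\le\vartheta$, be the unit-speed great circle from $\phi_t$ to $\phi_{t^\circ}$. Its length satisfies $\vartheta\le C|t-t^\circ|$.

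Because $Z$ and $F$ are independent, $G(s)=(\xi(\phi(s)b_i))_i$ and its derivative $\dot G(s)$ are independent standard normal vectors. We have $S_A(t)=\Psi(G(0))$ and $S_A(t^\circ)=\Psi(G(\vartheta))$ for a single 1-Lipschitz function $\Psi$. This gives equality in law. The difference is $\int_0^\vartheta\nabla\Psi(G(s))'\dot G(s)\,ds$. By Jensen's inequality, its moment generating function at $x$ is at most $e^{x^2\vartheta^2/2}$.

(ii) Partition $\Gamma_1\cap[-\tau,\tau]^k$ into at most $C(1+\tau/\delta)^k$ cubes of diameter at most $c\delta$. By (i) and (G5), for small $c$ the expected oscillation of $S_A$ on each cube is at most $\delta/8$. On each cube, the event $\{\sup S_A\le u+\delta\}$ thus has probability at least $1/4-1/8$. These events are symmetric, so (G2) applies. $\square$

**Consequences of Assumption 2.** Let $\mathcal K(\gamma)=\log\mathbb Ee^{W'\gamma}$. Its Hessian is block diagonal, with one $k\times k$ block and $q$ scalar blocks. On $[-2a,2a]^p$ it lies between $cI$ and $CI$, because exponential tilting multiplies the density of each block by a factor between $c$ and $C$. Therefore

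$$-\log\langle\phi_t\psi_y,\phi_{t^\circ}\psi_{y^\circ}\rangle=\tfrac12\mathcal K(2\gamma)+\tfrac12\mathcal K(2\gamma^\circ)-\mathcal K(\gamma+\gamma^\circ)\in\big[c|\gamma-\gamma^\circ|^2,\;C|\gamma-\gamma^\circ|^2\big]. \tag{7}$$

It follows that $\phi_t\psi_y$ is $C$-Lipschitz, and that $\chi_\gamma$ is $C/r$-Lipschitz on $\{|\gamma|\ge r\}$ for $r\le1$. Also,

$$c|y|^2\le-\log h(y)\le C|y|^2,\qquad|\nabla\log h(y)|\le C|y|. \tag{8}$$

Put $w_\gamma=e^{W'\gamma}/\mathbb Ee^{W'\gamma}$ and $\nu(\gamma)=\|w_\gamma-1\|$, so that $\chi_\gamma=(w_\gamma-1)/\nu(\gamma)$. The linear coefficients of $w_\gamma$ are

$$\mu(\gamma)=\langle w_\gamma,\widetilde W\rangle=\mathrm{Var}(W)^{-1/2}\{\nabla\mathcal K(\gamma)-\nabla\mathcal K(0)\}.$$

By (7), the Hessian bounds and the block structure,

$$\nu(\gamma)\ge c|\gamma|,\qquad\|\mu(\gamma)\|_1\le C\|\gamma\|_1,\qquad|\mu(\gamma)-\mu(\gamma^\circ)|\ge c|\gamma-\gamma^\circ|. \tag{9}$$

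### 6.2 Proofs for Section 3

**Proof of Lemma 1.** For $|v|=1$ and $r>0$, the value $\widehat Q_n(rv)$ is unchanged if $e^{rW_i'v}$ is replaced by $(e^{rW_i'v}-1)/r=W_i'v+O(r)$. As $\widehat\Omega$ is nonsingular,

$$\widehat Q_n(rv)=\frac{|v'\widehat m|}{(v'\widehat\Omega v)^{1/2}}+O(r)$$

as $r\to0$, uniformly in $v$. The maximum of the leading term is $\sqrt{AR_n}$, which gives the lower bound.

Since $\widehat Q_n\le\sqrt n$, the expansion also gives $\widehat Q_n(\gamma)\le\sqrt{AR_n}+\bar\lambda_n\|\gamma\|_1$ on $\Gamma$ for some finite $\bar\lambda_n$. Equality follows for $\lambda\ge\bar\lambda_n$. Finally, $\widehat T_n$ is convex and nonincreasing in $\lambda$. If it takes the same value at $\lambda_1<\lambda_2$, it is constant on $[\lambda_1,\infty)$. $\square$

**Proof of Theorem 1.** Write $\xi_B=\xi+B\langle f,\cdot\rangle$. We claim that there are constants $C_1\ge1$, $C_2$ and $C_3$ such that, with $r_0=1/(4C_1)$, the following hold with probability at least $1-Ce^{-cp}$:

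- (a) $|\zeta_B|\ge3\sqrt p/4$;
- (b) $|\xi_B(\Pi\chi_\gamma)|\le C_1|\gamma|\sqrt p$ for $0<|\gamma|\le1$;
- (c) $|\zeta_B'v|\le\sqrt p/4+C_2\|v\|_1$ for $|v|\le1$;
- (d) $|\xi(\chi_\gamma)|\le\sqrt p/2+C_3\|\gamma\|_1$ for $\gamma\in\Gamma$ with $|\gamma|\ge r_0$.

Claim (a) follows from concentration of $|\zeta_0|$ and from $|B|\le\sqrt p/8$. Claim (b) follows from Lemma 2 and (G3). For (c), note that $\sup_{|v|\le1}\{\zeta_0'v-C_2\|v\|_1\}$ is the distance from $\zeta_0$ to $[-C_2,C_2]^p$. Its mean is at most $\sqrt p/16$ for large $C_2$, so (G3) applies.

For (d), partition the set into cells indexed by $\mathbf n\in\mathbb Z^p$, by rounding each coordinate of $\sqrt p\,\gamma/\delta$ toward zero. Each cell has diameter at most $2\delta$, and $\|\gamma\|_1\ge\delta\|\mathbf n\|_1/\sqrt p$ on it. Choose the constant $\delta$ so that, by (G4), $\mathbb E\sup\xi(\chi_\gamma)\le\sqrt p/4$ on each cell. By (G3), (d) fails with probability at most

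$$2\sum_{\mathbf n}\exp\Big\{-\frac12\Big(\frac{\sqrt p}4+\frac{C_3\delta\|\mathbf n\|_1}{\sqrt p}\Big)^2\Big\}\le2e^{-p/32}\Big(\sum_{j\in\mathbb Z}e^{-C_3\delta|j|/4}\Big)^p.$$

For large $C_3$ this is at most $2e^{-p/64}$, which proves the claim.

Assume (a)–(d). If $|\gamma|\ge r_0$, then $Q(\gamma)\le5\sqrt p/8+C_3\|\gamma\|_1\le|\zeta_B|+C_3\|\gamma\|_1$.

If $|\gamma|<r_0$, let $v=\langle\chi_\gamma,\widetilde W\rangle$. Then $|v|\le1$, and $\|v\|_1\le C\|\gamma\|_1/|\gamma|$ by (9). By (b),

$$Q(\gamma)\le|\zeta_B'v|+C_1|\gamma|\sqrt p.$$

If $C_2\|v\|_1\le\sqrt p/4$, the right side is at most $3\sqrt p/4\le|\zeta_B|$, by (c) and (a). Otherwise $|\gamma|\sqrt p\le C\|\gamma\|_1$, and the right side is at most $|\zeta_B|+C\|\gamma\|_1$.

Thus $T(\lambda,B)\le|\zeta_B|$ for all $\lambda$ above a constant $\lambda_0$. The reverse inequality always holds. $\square$

### 6.3 Proofs for Section 4

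Let $\tau_j=2^{-j}a\sqrt k$, and define the shells $I_j=\{t\in\Gamma_1:\tau_j/2<|t|\le\tau_j\}$ for $j\ge0$.

**Proof of Theorem 2.** By (2), it suffices to prove

$$\mathcal R(\lambda,B)\le\alpha+C\underline\lambda^{-k}|B|(\underline\lambda c_\alpha)^{-1/2}. \tag{10}$$

By (3), we may assume that $B\ne0$ and that $\underline\lambda c_\alpha$ exceeds any given constant.

For $z\in\mathbb R^k$ and a function $m$ on $\Gamma_1$, let $\mathcal A(z,m)$ be the probability that

$$\Big|\cos\omega\;\xi(\phi_t\bar\psi_y)+\sin\omega\,\big\{\langle\bar\phi_t,\widetilde Z\rangle'z+\xi(\Pi\bar\phi_t)+m(t)\big\}\Big|\le c_\alpha+\lambda\|\gamma\|_1 \tag{11}$$

for all $\gamma\in\Gamma\setminus\{0\}$. The vector $\xi(\widetilde Z)$ is independent of the Gaussian variables in (11). Hence

$$1-\mathcal R(\lambda,B)=\mathbb E\,\mathcal A(\xi(\widetilde Z),Bm_f),\qquad m_f(t)=\langle f,\bar\phi_t\rangle.$$

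As $f$ is orthogonal to affine functions, Lemma 2 gives $|m_f(t)|\le C|t|$. By (G1), $\mathcal A$ is log-concave. It is also even, so $\mathcal A(0,0)\ge\mathbb E\,\mathcal A(\xi(\widetilde Z),0)\ge1/2$.

*Step 1: one shell.* Let $d_j=(\underline\lambda c_\alpha\tau_j/8)^{1/2}$. We show that, with $L=C\underline\lambda^{-k}$,

$$\mathcal A(0,m)\ge e^{-L}\quad\text{whenever }|m|\le d_j1_{I_j}. \tag{12}$$

Intersect three symmetric events:

- the event defining $\mathcal A(0,0)$;
- $|\xi(\Pi\bar\phi_t)|\le d_j$ for all $t\in I_j$;
- $S_{\Gamma_2\setminus\{0\}}(t)\le c_\alpha+\underline\lambda\tau_j/4$ for all $t\in I_j$.

The second has probability at least $1/2$, by Lemma 2 and because $\underline\lambda c_\alpha$ is large. The third has probability at least $\exp(-C\underline\lambda^{-k})$, by Lemma 3(ii). By (G2), the intersection has probability at least $e^{-L}$.

On the intersection, (11) with $z=0$ holds for $t\notin I_j$ by the first event. For $t\in I_j$, the term in braces is at most $2d_j$ in absolute value. As in (6), the left side of (11) is then at most

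$$c_\alpha+\lambda\|y\|_1+\frac{\underline\lambda\tau_j}4+\frac{2d_j^2}{c_\alpha}=c_\alpha+\lambda\|y\|_1+\frac{\underline\lambda\tau_j}2\le c_\alpha+\lambda\|\gamma\|_1.$$

This proves (12).

*Step 2: all shells.* Put $\varepsilon_j=C|B|\tau_j/d_j$ and $m_j=Bm_f1_{I_j}/\varepsilon_j$, with $C$ chosen so that $|m_j|\le d_j$. Since $\sum_j\sqrt{\tau_j}\le C$,

$$\varepsilon:=\sum_j\varepsilon_j\le C|B|(\underline\lambda c_\alpha)^{-1/2}.$$

If $\varepsilon\ge1$, (10) is trivial. Otherwise, for each $J$ we have the convex combination

$$\big(z,\,Bm_f1_{\{|t|>\tau_J/2\}}\big)=(1-\varepsilon)\Big(\frac z{1-\varepsilon},0\Big)+\sum_{j\le J}\varepsilon_j(0,m_j)+\Big(\sum_{j>J}\varepsilon_j\Big)(0,0).$$

By log-concavity and (12), the value of $\mathcal A$ at this point is at least $e^{-L\varepsilon}\mathcal A(z/(1-\varepsilon),0)$. The event defining $\mathcal A(z,Bm_f)$ is the decreasing limit of the events that impose (11) only for $t=0$ and $|t|>\tau_J/2$. Hence $\mathcal A(z,Bm_f)$ obeys the same lower bound.

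Integrate against the standard normal density $\varphi$, change variables, and use $\varphi((1-\varepsilon)z)\ge\varphi(z)$. This gives

$$1-\mathcal R(\lambda,B)\ge e^{-L\varepsilon}(1-\varepsilon)^k(1-\alpha)\ge1-\alpha-(L+k)\varepsilon,$$

which is (10). $\square$

For Theorem 3 we need to know how far below $c_\alpha$ parts of the null process can stay. Here and in the proof of Theorem 4, "$q$ large" means that $q$ exceeds a constant depending on $(k,K,a)$.

**Lemma 4.** *Let Assumptions 1 and 2 hold and let $q$ be large. For $\Gamma^\circ\subset\Gamma\cap\{|\gamma|\ge1\}$,*

$$\Pr\Big\{\sup_{\gamma\in\Gamma^\circ}\big(|\xi(\chi_\gamma)|-\lambda\|\gamma\|_1\big)\le c_\alpha-1/q\Big\}\ge1/3.$$

*Proof.* Partition $\Gamma^\circ$ into at most $e^{Cq\log q}$ cells of diameter at most $q^{-2}$. Choose a point $\gamma_i$ in cell $i$, and let $m_i$ be the infimum of the penalty on that cell. Put $V=\max_i\{|\xi(\chi_{\gamma_i})|-m_i\}$.

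By (G5) and Markov's inequality, the supremum differs from $V$ by more than $1/q$ with probability at most $C\sqrt{(\log q)/q}$. By (G7), the same bound holds for $\Pr\{c_\alpha-2/q<V\le c_\alpha+1/q\}$. Since the supremum is at most $c_\alpha$ with probability at least $1/2$, the result follows. $\square$

Where $h$ is not too small, there is much more room. Define

$$A_1=\{y\in\Gamma_2\setminus\{0\}:h(y)\ge q^{-1/8}\},\qquad x_q=q^{-1/4}(\log q)^{-2}.$$

**Lemma 5.** *Let Assumptions 1 and 2 hold and let $q$ be large. Then $\Pr\{S_{A_1}(0)\le c_\alpha-x_q\}\ge1/4$.*

*Proof.* Write $w_y=w_{(0,y)}=\psi_y/h(y)$ and $\nu(y)=\nu(0,y)$. On $A_1$, (8) gives $|y|\le C\sqrt{\log q}$. By (7) and (8), for $y,y^\circ\in A_1$,

$$\|w_y-w_{y^\circ}\|\le Cq^{1/8}\sqrt{\log q}\;|y-y^\circ|.$$

By (9), the linear part of $w_y-w_{y^\circ}$ has norm at least $c|y-y^\circ|$. Removing it therefore contracts distances:

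$$\|\Pi w_y-\Pi w_{y^\circ}\|\le(1-\eta)\|w_y-w_{y^\circ}\|,\qquad\eta=\frac{c\,q^{-1/4}}{\log q}. \tag{13}$$

Let $\beta(y)=\nu(y)(c_\alpha+\lambda\|y\|_1)$. Since $c|y|\le\nu(y)\le q^{1/8}$, we can split $A_1\cap\{|y|>1/q\}$ into at most $C\log q$ pieces, on each of which $\nu_j/2<\nu(y)\le\nu_j$ for some number $\nu_j$.

On each piece, $\sup\{\xi(w_y-1)-\beta(y)\}\le0$ with probability at least $1/2$. By (G3), its mean is at most $2\nu_j$. By (13) and (G4),

$$\mathbb E\sup\{\xi(\Pi w_y)-(1-\eta)\beta(y)\}\le2\nu_j.$$

Apply (G3) to $\xi$ and $-\xi$, take a union bound over the pieces, and divide by $\nu(y)$. With probability at least $3/4$,

$$|\xi(\Pi\bar\psi_y)|-\lambda\|y\|_1\le(1-\eta)c_\alpha+C\sqrt{\log q} \tag{14}$$

for all $y\in A_1$ with $|y|>1/q$. By Lemma 2, (14) also holds for all $|y|\le1/q$ with probability at least $3/4$.

The remaining part of $\xi(\bar\psi_y)$ is bounded in absolute value by $|\xi(\widetilde F)|$. This variable is independent of (14) and is at most $1$ with probability at least $e^{-Cq\log q}$. Put $\Delta=\eta\sqrt q/4$. By (2), for large $q$,

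$$\Pr\{S_{A_1}(0)\le c_\alpha-\Delta\}\ge e^{-Cq\log q}.$$

The function $u\mapsto\Phi^{-1}(\Pr\{S_{A_1}(0)\le u\})$ is concave by (G1). It is nonnegative at $c_\alpha$ and at least $-C\sqrt{q\log q}$ at $c_\alpha-\Delta$. At $c_\alpha-x_q$ it is therefore at least

$$-C\sqrt{q\log q}\;\frac{x_q}\Delta\ge-\frac C{\sqrt{\log q}},$$

which exceeds $\Phi^{-1}(1/4)$ for large $q$. $\square$

**Proof of Theorem 3.** Let $B^*=\underline\lambda q^{1/8}/(4\log q)$. By (3), we may assume that $B^*$ exceeds any given constant. Then $q$ is large, and Lemma 2 gives $\Pr\{\sup_t|\xi(\bar\phi_t)|\le B^*\}\ge1/2$.

Let $A_2=\{y\in\Gamma_2:h(y)<q^{-1/8}\}$, and ignore this set if it is empty. By (8), $|y|\ge1$ on $A_2$. Lemma 4 therefore gives $\Pr\{S_{A_2}(0)\le c_\alpha-1/q\}\ge1/3$.

Starting from this bound and Lemma 5, apply Lemma 3(ii) to both $A_1$ and $A_2$. Use $(\tau,\delta)=(1/q,1/(2q))$ once, and $(\tau,\delta)=(\tau_j,\underline\lambda\tau_j/4)$ for each of the at most $C\log q$ indices with $\tau_j>1/q$. By (G2), with probability at least $\exp(-C\underline\lambda^{-k}\log q)$, we have $\sup_t|\xi(\bar\phi_t)|\le B^*$ and, for all $t\in\Gamma_1$,

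$$S_{A_1}(t)\le c_\alpha-\frac{x_q}2+\frac{\lambda|t|}2,\qquad S_{A_2}(t)\le c_\alpha+\frac{\lambda|t|}2.$$

We check that on this event the test accepts at $B=B^*$. Note that $D(t)\le2B^*$.

If $y\in A_1\cup\{0\}$, apply the second part of (6) with $u=c_\alpha-x_q/2+\lambda|t|/2+\lambda\|y\|_1$, which is at least $\sqrt q/4$. Then

$$\frac{D^2}{2u}\le\frac{8B^{*2}}{\sqrt q}\le\frac{x_q}2,$$

so $Q(\gamma)\le c_\alpha+\lambda\|\gamma\|_1$.

If $y\in A_2$, then (5) gives $D\sin\omega\le CB^*q^{-1/8}|t|\le\lambda|t|/2$. The first part of (6) yields the same conclusion.

The theorem now follows from (4) with $L=C\underline\lambda^{-k}\log q$. $\square$

**Proof of Theorem 4.** Let $b$ be a large constant and put $r_q=(\log q)^b$. Theorems 2 and 3 cover $\lambda\ge1/r_q$. So let $\lambda<1/r_q$. By (3), we may take $q$ large.

The cube $[-r_q/\sqrt q,r_q/\sqrt q]^q$ lies in $\Gamma_2$, and the penalty on it is at most $\sqrt q$. The unit ball has volume at most $(5/\sqrt q)^q$. A maximal 1-separated subset of this cube therefore has at least $(2r_q/5)^q$ points. By (7), the corresponding $\psi_y$ are $c$-separated. Moreover, $|\xi(\bar\psi_y)|\ge\xi(\psi_y)-|\xi(1)|$. Thus (G6) and (G3) give

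$$c_\alpha\ge c\sqrt{b\,q\log\log q},$$

where $c$ does not depend on $b$.

Take $B^*=\sqrt q$, and consider first those $\gamma$ with $h(y)\ge q^{-2}$. There $|\gamma|\le C\sqrt{\log q}$, by (8). Using Lemma 2 for $|\gamma|\le1$ and (G5) for $|\gamma|\ge1$, we obtain

$$\mathbb E\sup|\xi(\chi_\gamma)|\le C\sqrt{q\log\log q}.$$

If $b$ is large enough, then $Q\le c_\alpha$ throughout this region with probability at least $11/12$.

In the remaining region, $|\gamma|\ge1$, and (5) gives $B^*|\langle f,\chi_\gamma\rangle|\le2q^{-3/2}\le1/q$. By Lemma 4, $Q(\gamma)\le c_\alpha+\lambda\|\gamma\|_1$ throughout this region with probability at least $1/3$.

Hence $1-\mathcal R(\lambda,B^*)\ge1/4$, and (4) gives $\mathcal R(\lambda,B)\le\alpha+2|B|/\sqrt q$. $\square$

**Proof of Theorem 5.** In this proof, constants may also depend on $\alpha$, $f$ and the law of $Z$. Write $\ell=\log q$ and $h=q^{-\kappa}$.

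*Step 1: the search set.* Let $\mathcal C$ be the multiplicative subgroup of $\{-1,1\}^q$ defined by $\lfloor q/10\rfloor$ independent uniform parity checks. Let $n_j$ count its elements with exactly $j$ negative entries. Every vector other than the identity belongs to $\mathcal C$ with probability $2^{-\lfloor q/10\rfloor}$. By Markov's inequality, we can fix $\mathcal C$ so that

$$n_j\le2q\binom qj2^{-\lfloor q/10\rfloor}\qquad\text{for }j=1,\dots,q.$$

For large $q$ this forces $n_j=0$ when $1\le j\le q/100$. Also $|\mathcal C|\ge2^{q-\lfloor q/10\rfloor}$. With $s_j=1-2j/q$, it follows that

$$\frac{n_j}{|\mathcal C|}\le2q\,e^{-qs_j^2/2},\qquad u:=\sqrt{2\log|\mathcal C|}\in[1.11\sqrt q,\;1.18\sqrt q].$$

Choose $y_0>0$ with $(1+\tanh^2y_0)^{-q/2}=h$, so that $y_0\asymp\sqrt{\ell/q}$. Set

$$\Gamma_2=[-q^{-2},q^{-2}]^q\ \cup\ y_0\,\mathcal C.$$

Here $w_y=\prod_j(1+F_j\tanh y_j)$. So every point of $y_0\mathcal C$ has $h(y)=h$, and all these points carry the same penalty $P_0=\lambda qy_0=o(\sqrt q)$.

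Consider two codewords with inner product $qs$. Using $1-x\le(1+x)^{-1}$, the correlation of their weights satisfies

$$\rho(s)\le\frac{h^{-2s}-1}{h^{-2}-1}.$$

*Step 2: fluctuations of the maximum over the code.* Let $M=\max_{y\in y_0\mathcal C}\xi(\bar\psi_y)$. We use the second moment method, as for the random energy model of Derrida (1981). Let $\mathcal N$ count the points with $\xi(\bar\psi_y)>u$. Then $c/u\le\mathbb E\mathcal N\le1$. Two standard normal variables with correlation $\rho$ both exceed $u$ with probability at most $e^{-u^2/(1+\rho)}\le e^{-u^2(1-\rho)}$. Therefore

$$\mathbb E\mathcal N^2\le1+2q\sum_{j>q/100}\exp\big\{q\,(2\rho(s_j)_+-s_j^2/2)\big\}.$$

We bound the exponent in three ranges.

- If $s\le0$, then $\rho(s)\le0$ and the exponent is nonpositive.
- If $0<s\le1/\ell$, then $\rho(s)\le2h^2\ell s$ and the exponent is at most $8qh^4\ell^2$.
- If $1/\ell<s\le0.98$, then $\rho(s)\le h^{0.04}$ and the exponent is negative for large $q$.

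Put $x_0=5\sqrt q\,h^2\ell$, which is at least $5\ell$. For large $q$,

$$\Pr\{M>u\}\ge\frac{(\mathbb E\mathcal N)^2}{\mathbb E\mathcal N^2}\ge cq^{-3}e^{-8qh^4\ell^2}>\Phi(-x_0).$$

In the other direction, $e^{x^2/2}\Phi(-x)$ is decreasing. A union bound thus gives $\Pr\{M>\sqrt{u^2+x^2}\}\le\Phi(-x)$ for $x\ge0$.

Let $G(x)$ be the $\Phi(x)$-quantile of $M$. We have shown that

$$G(0)\le u\le G(x_0),\qquad G(2x_0)\le u+2x_0^2/u.$$

By (G1), $G$ is convex. Its slope on $(-\infty,x_0]$ is therefore at most $2x_0/u\le Ch^2\ell$. Hence the median $\bar m=G(0)$ equals $u-O(\ell^2)$, and

$$\Pr\{|M-\bar m|>Ch^2\ell^2\}\le2\Phi(-\ell). \tag{15}$$

*Step 3: the critical value.* Let $M^\pm(t)=\max_{y\in y_0\mathcal C}\{\pm\xi(\phi_t\bar\psi_y)\}$. By Lemma 3(i), each of these variables has the law of $M$. Apply (15) on a $1/q$-net of $\Gamma_1$, which has $O(q^k)$ points. By Lemma 3(i) and (G5), the error between net points is $O_p(\sqrt\ell/q)$. So, with probability tending to one,

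$$|M^\pm(t)-\bar m|\le\Delta:=Ch^2\ell^2\quad\text{for all }t\in\Gamma_1. \tag{16}$$

Under the null, $\sup_tD(t)=O_p(1)$. By (6) and (16), the penalized supremum over $\Gamma_1\times y_0\mathcal C$ is at most $\bar m-P_0+\Delta+O_p(q^{-1/2})$.

For $y$ in the small cube, Lemma 2 gives $\sup_yN(0,y)\le\sqrt q+O_p(1)$. Lemma 3(i) with $\lambda=0$, together with (G5), makes this bound uniform in $t$. Hence $Q\le\sqrt q+O_p(1)$ there, whereas $\bar m-P_0\ge1.1\sqrt q$. Since $\Delta\ge q^{-1/2}\ell^2$, we conclude that for large $q$,

$$c_\alpha\le\bar m-P_0+2\Delta. \tag{17}$$

*Step 4: power.* For a given $t\ne0$, the angle $\omega$ in (5) is the same for all codewords, and $\sin\omega\asymp h|t|$. Choose the codeword attaining $M^+(t)$ or $M^-(t)$, according to the sign of $\xi(\bar\phi_t)+B\langle f,\bar\phi_t\rangle$. On the event (16),

$$T(\lambda,B)\ge(\bar m-\Delta)\cos\omega+D(t)\sin\omega-P_0-\lambda\|t\|_1.$$

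By (17) and $1-\cos\omega\le\sin^2\omega$,

$$T(\lambda,B)-c_\alpha\ge c\,h|t|D(t)-C\big(\sqrt q\,h^2|t|^2+|t|/\ell+h^2\ell^2\big). \tag{18}$$

If $\kappa=1/4$, fix $t$ with $\langle f,\bar\phi_t\rangle\ne0$, which exists by Bierens (1990). The bracket in (18) is $O(1)$. The first term is of order $|B|q^{-1/4}$, which diverges.

If $\kappa=1/8$, fix $t_0$ with $\mathrm{cov}(f(Z),Z't_0)\ne0$ and take $t=q^{-1/4}\ell\,t_0$. Then $\langle f,\bar\phi_t\rangle$ tends to a nonzero limit, so $D(t)\ge c|B|-O_p(1)$. The bracket in (18) is $O(q^{-1/4}\ell^2)$. The first term is of order $|B|q^{-3/8}\ell$, which dominates when $|B|/(q^{1/8}\ell)\to\infty$.

In both cases the test rejects with probability tending to one. $\square$
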